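# Interpolating Set Constraints with Comprehensions and Bounded Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohamed et al. identified a decidable fragment $\mathcal F$ of the theory of finite relations, with Cartesian product and a filter operator whose predicates contain no set terms. We ask when two inconsistent formulas of $\mathcal F$ have a Craig interpolant that is again in $\mathcal F$. They need not have one. We show that the question is decidable when filter predicates are written in pure equality, linear real arithmetic or linear integer arithmetic. For formulas written as trees it is coNEXPTIME-complete. The interpolants themselves can be far larger: the smallest one may have non-elementary size. Over the same theories, one alternation of set-bounded quantifiers always gives an interpolant of elementary size. We also exhibit a decidable element theory for which the question is undecidable. As a consequence of our results, it is decidable whether two Bernays–Schönfinkel–Ramsey sentences have an alternation-free interpolant.

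## I. Introduction

Mohamed et al. [1] encode quantification over finite sets with a filter operator $\sigma$. They prove that satisfiability is decidable for a fragment $\mathcal F$ in which filter predicates contain no set terms. Without this restriction it is undecidable, and they report that nested alternating quantifiers can make their solver diverge.

Many verification methods also need *interpolants*. These are formulas over the shared symbols that explain why two formulas $A$ and $B$ are inconsistent. An interpolant is fed back into later queries, so it should stay in the decidable fragment. This is not always possible. Let $S$ and $T$ be sets of time stamps, and let

$$A = a\in S\wedge \mathsf{set.all}(\lambda y.\,y<a,\;T),\qquad B = b\in T\wedge \mathsf{set.all}(\lambda x.\,x<b,\;S).$$

Both formulas are in $\mathcal F$, and they disagree on which set holds the last event. The obvious interpolant is $\mathsf{set.some}(\lambda x.\,\mathsf{set.all}(\lambda y.\,y<x,T),S)$. It is outside $\mathcal F$, and we will see that every interpolant is.

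In this paper, we ask whether one can tell if a given pair has an interpolant in $\mathcal F$, and how large that interpolant must be. Enumerating candidates gives only a semi-decision procedure.

Call pure equality, linear real arithmetic, and linear integer arithmetic with divisibility the *standard* element theories. Our **contributions** are as follows.

1. A criterion, for element theories with quantifier elimination: an interpolant in $\mathcal F$ exists exactly when chains of models that alternate between $A$ and $B$ have bounded length (Theorem 1).
2. A decision procedure for the standard theories. For formulas written as trees, the problem is coNEXPTIME-complete (Theorem 2).
3. A decidable element theory with quantifier elimination for which the problem is undecidable (Theorem 3).
4. Size bounds for the standard theories. Interpolants with one quantifier alternation always exist and have elementary size (Theorem 4). The worst-case size of a smallest interpolant in $\mathcal F$ is a tower of exponentials of polynomial height (Theorems 2 and 5).

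### A. Related Work

Kapur et al. [2] studied interpolation for data structures, including sets. Raya and Ringeissen [3] give recent results for arrays. Hoenicke and Schindler [4] showed that the array property fragment is not closed under interpolation, and our opening example is of the same kind as theirs.

The closest work is by Drews and Albarghouthi [5]. They search for universal, existential and alternation-free interpolants of effectively propositional formulas by sampling models. We know of no earlier procedure that decides whether an alternation-free interpolant exists, even without arithmetic. Corollary 1 gives one.

Interpolant existence has been studied for other logics that lack interpolation. For the guarded fragment it is one exponential harder than validity [6]. For basic hybrid modal logics, interpolants have elementary size when they exist [7]. The fragment $\mathcal F$ differs on both counts.

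We use several known ideas. Alternating chains go back to Hausdorff's difference hierarchy and to Addison [8]. They also underlie separability by piecewise testable languages, which is likewise tied to an unboundedness problem [9], [10]. Our elimination of relation symbols follows Ramsey [11]. Our lower bound uses colorings of shift graphs [12], [13].

The arithmetic part concerns arbitrarily long homogeneous sequences. Bukh and Matoušek [14] decided their existence for one-dimensional semialgebraic predicates. Extracting fast-growing subsequences is a method of Rosenthal, developed in [14], [15]. Over the reals, our linear problem is dual to a problem of Hofman and Lasota [16], and we claim no novelty for its decidability. We give a direct proof because we also need the integer case and a length bound. Ramsey quantifiers [17] ask for *infinite* sequences, which is a different condition.

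## II. Formal Preliminaries

We assume the following throughout.

**Condition Q.** The element theory is the theory of a single infinite structure $\mathbb D$ with effective quantifier elimination.

In the arithmetic theories, atoms are linear equations and inequalities with integer coefficients in binary. Over $\mathbb Z$ we also allow divisibility by constants. All three standard theories have quantifier elimination in elementary time [18], [19]. Here *elementary* means bounded by a tower of exponentials of fixed height. We write $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$ and $[n]=\{1,\dots,n\}$.

### A. The Fragment $\mathcal F$

Each set variable has an arity of at least 1 and denotes a finite set of tuples over $\mathbb D$. *Set terms* are built from set variables with $\sqcup$, $\sqcap$, $\setminus$, the flat product $\times$, and filter terms $\sigma(\lambda\bar x.\psi,s)$. The flat product concatenates tuples. The filter term denotes the tuples of $s$ that satisfy $\psi$.

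We require $\psi$ to be a quantifier-free element formula, possibly with free element variables. This is Condition 1 of [1], with the further restriction that there are no predicate variables. As in [1], projection and singleton are not operators of $\mathcal F$.

*Set atoms* have the form $s\approx t$ or $\bar e\in s$, where $\bar e$ is a tuple of element terms. An *$\mathcal F$-formula* combines set atoms and element atoms with $\wedge,\vee,\neg$. Inclusion $\sqsubseteq$ and emptiness are definable. The formula $\mathsf{set.all}(p,s)$ says that $\sigma(p,s)\approx s$, and $\mathsf{set.some}(p,s)$ says that $\sigma(p,s)$ is nonempty. We measure formulas as syntax trees, with arities in unary.

The *active domain* $\mathrm{adom}(\mathcal I)$ of an interpretation consists of the elements that occur in its relations. The *restriction* $\mathcal I|X$ keeps only the tuples over $X$ and leaves element variables unchanged.

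The next two lemmas are routine and are proved in the appendix.

**Lemma 1.** *From an $\mathcal F$-formula $A$ one can compute in polynomial time a quantifier-free formula $\theta_A(\bar y,\bar x)$, with $\bar y$ nonempty, such that for every $\mathcal I$ and every nonempty $X\supseteq\mathrm{adom}(\mathcal I)$,*

$$\mathcal I\models A\iff \mathcal I\models\exists\bar y\in X\;\forall\bar x\in X.\;\theta_A .$$

*The atoms of $\theta_A$ are element atoms and atoms $R(\bar v)$ with $\bar v$ taken from $\bar y\bar x$.*

**Lemma 2.** *Let $U$ be a unary set variable. Let $\theta(\bar x)$ be a Boolean combination of element atoms and atoms $R(\bar v)$, where $\bar v$ are variables. One can compute in polynomial time a set atom, over $U$ and the symbols of $\theta$, that is equivalent to $\forall\bar x\in U.\,\theta$ whenever the relations $R$ are over $U$ and their free arguments lie in $U$.*

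### B. Interpolants and States

Fix $\mathcal F$-formulas $A$ and $B$ of total size $N$. A variable is *shared* if it is free in both, and *local* otherwise. Let $\bar z$ list the shared element variables. Let $r\ge1$ bound the arities of all set variables. Let $m$ bound the lengths of $\bar y$ and $\bar x$ in $\theta_A$ and $\theta_B$.

An *interpolant* is a formula $I$ over the shared variables such that $A\models I$ and $I\wedge B$ is unsatisfiable. It is an *$\mathcal F$-interpolant* if it is an $\mathcal F$-formula.

A *state* is an interpretation of the shared variables. Let $\mathcal A$ and $\mathcal B$ be the classes of states that extend to models of $A$ and $B$, respectively. Then $A\wedge B$ is unsatisfiable iff $\mathcal A\cap\mathcal B=\emptyset$. An interpolant is a formula that is true on $\mathcal A$ and false on $\mathcal B$.

A *pattern* assigns to each shared set variable a finite list of tuples of element variables. If $\bar w$ lists these variables, then values for $\bar z\bar w$ determine a state $M[\bar z,\bar w]$.

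**Lemma 3.** *The following hold for $\mathcal A$, and likewise for $\mathcal B$.*

*(a) Every $M\in\mathcal A$ has a* support*: a set $Y\subseteq\mathrm{adom}(M)$ with $|Y|\le m$ such that $M|X\in\mathcal A$ for all $X\supseteq Y$.*

*(b) For each pattern, one can compute a quantifier-free element formula expressing $M[\bar z,\bar w]\in\mathcal A$.*

*Proof.* Let $\mathcal I\models A$ extend $M$. By Lemma 1 with $X=\mathbb D$, there are *witnesses* $\bar a$ with $\mathcal I\models\forall\bar x.\,\theta_A(\bar a,\bar x)$. Restriction to $X$ does not change atoms whose arguments lie in $X$. So for every $X$ containing $\bar a$,

$$\mathcal I|X\models\forall\bar x\in X.\;\theta_A(\bar a,\bar x).\tag{1}$$

By Lemma 1 again, $\mathcal I|X\models A$. Witnesses outside $\mathrm{adom}(M)$ do not affect $M|X$, which gives (a).

For (b), take $X$ to consist of the witnesses and the values of $\bar w$. This shows that $M[\bar z,\bar w]\in\mathcal A$ iff there are values for $\bar y$ and the local element variables, and local relations made of tuples over $\bar w\bar y$, such that $\theta_A$ holds for all $\bar x$ over $\bar w\bar y$. There are finitely many choices of such tuples, so this is an existential element formula. Now apply Condition Q. ∎

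## III. Interpolation with Restricted Filter

### A. Extensions of States

We first describe the ways of enlarging a state under which every set term grows. A *product* $\pi$ is a nonempty flat product of shared set variables, and $\pi^M$ is its value in $M$.

**Definition 1.** We write $M\preceq M'$ if

1. $M$ and $M'$ agree on $\bar z$;
2. $R^M\subseteq R^{M'}$ for every shared set variable $R$; and
3. $\pi^M\cap\rho^{M'}\subseteq\rho^M$ for all products $\pi,\rho$ of equal arity.

It follows directly that $\preceq$ is reflexive and transitive, that $M|X\preceq M$, and that $M\preceq M'$ implies $M|X\preceq M'|X$.

Suppose all shared relations are over a shared unary set $U$. Taking $\pi=U\times\dots\times U$ shows that $\preceq$ is then the induced substructure relation. In general it is weaker, because $\mathcal F$ has no projection.

**Lemma 4.** *If $M\preceq M'$, then $s^M\subseteq s^{M'}$ for every set term $s$ over the shared variables.*

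*Proof.* Call a tuple *visible* in a state if it belongs to some product there. Every member of a set term is visible, by induction on the term. It therefore suffices to show that $w\in s^M\iff w\in s^{M'}$ for all $w$ visible in $M$.

We use induction on $s$. For variables the claim is Definition 1. The Boolean operators and filter are immediate. Let $s=s_1\times s_2$, and split $w=w_1w_2$ accordingly.

If $w\in s^M$, then $w_1$ and $w_2$ are visible in $M$, and the induction hypothesis applies. If $w\in s^{M'}$, then $w_i\in\rho_i^{M'}$ for some products $\rho_1,\rho_2$. Clause 3 gives $w\in(\rho_1\times\rho_2)^M$. So $w_1$ and $w_2$ are again visible in $M$, and the induction hypothesis applies. ∎

Clause 3 ranges over infinitely many products. The next lemma gives two finite descriptions of it.

**Lemma 5.** *Let $M$ and $M'$ agree on $\bar z$.*

*(a) If $|\mathrm{adom}(M)|\le h$, it suffices to check clause 3 for products of arity at most $2(h+1)^{2r}$.*

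*(b) There is a universal formula of polynomial size, depending only on the shared set variables, with the following property. For every nonempty finite $X$ containing both active domains, $M\preceq M'$ iff the formula holds on $X$ for some choice of its auxiliary relations. It has at most $2r$ variables, and its auxiliary relations have arity at most $2r$.*

*Proof.* Clause 3 fails iff some word has both a factorization into tuples of $M$ and a factorization into tuples of $M'$, where the second uses a tuple of some $R^{M'}\setminus R^M$.

Let $X\supseteq\mathrm{adom}(M)$. Consider the graph on triples $(u,v,b)$, where $u,v$ are words over $X$ of length at most $r$ and $b\in\{0,1\}$. From $(u,v,b)$ there are edges to

- $(ux,vx,b)$, if $x\in X$ and $|u|,|v|<r$;
- $(\varepsilon,v,b)$, if $u\in R^M$ for some $R$;
- $(u,\varepsilon,b)$, if $v\in R^{M'}$ for some $R$;
- $(u,\varepsilon,1)$, if $v\in R^{M'}\setminus R^M$ for some $R$.

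The words $u$ and $v$ are the unfinished factors of the two factorizations. So clause 3 fails iff $(\varepsilon,\varepsilon,1)$ is reachable from $(\varepsilon,\varepsilon,0)$.

For (a), take $X=\mathrm{adom}(M)$ and a shortest path. The graph has at most $2(h+1)^{2r}$ vertices.

For (b), represent a set of vertices by one auxiliary relation for each value of $(|u|,|v|,b)$. The formula states clause 2, and says that this set contains $(\varepsilon,\varepsilon,0)$, is closed under edges, and omits $(\varepsilon,\varepsilon,1)$. ∎

### B. Alternating Chains

An *alternating chain* of length $n$ is a sequence $M_1\preceq\dots\preceq M_n$ whose members belong alternately to $\mathcal A$ and $\mathcal B$, starting with either class. A state in $\mathcal A\cap\mathcal B$ yields chains of every length.

**Theorem 1.** *Under Condition Q, $A$ and $B$ have an $\mathcal F$-interpolant iff the length of alternating chains is bounded. If the maximum length is $\ell$, then the least number of distinct set atoms in an $\mathcal F$-interpolant is $\ell-1$ or $\ell$.*

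*Proof.* Along a chain, element atoms keep their truth value. By Lemma 4, each set atom changes its value at most once. For $s\approx t$, apply the lemma to $(s\setminus t)\sqcup(t\setminus s)$. An interpolant changes its value at every step. So a chain of length $n$ forces at least $n-1$ distinct set atoms.

Conversely, suppose the maximum $\ell$ exists. Let $G_i$ be the class of states $M$ such that $M_i\preceq M$ for some alternating chain $M_1,\dots,M_i$ starting in $\mathcal A$. Then $G_1\supseteq G_2\supseteq\dots\supseteq G_{\ell+1}=\emptyset$. Let $i(M)$ be the largest $i$ with $M\in G_i$, or $0$ if there is none.

A state of $\mathcal A$ can be appended to any such chain of even length below it, including the empty chain. So $i(M)$ is odd on $\mathcal A$. In the same way it is even on $\mathcal B$. Hence

$$\bigvee_{i\le \ell,\ i\text{ odd}}(G_i\wedge\neg G_{i+1})$$

is an interpolant. It remains to define each $G_i$ in $\mathcal F$ with at most one set atom.

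Restrict a chain that witnesses $M\in G_i$ to the union of the supports of its members. The result is another such chain, now with $|\mathrm{adom}(M_i)|\le im$. So we may assume $M_i=M[\bar z,\bar w]$ for one of finitely many patterns with pairwise distinct variables.

Fix such a pattern, with $n_R$ tuples for $R$. Earlier members of the chain are given by sublists of the pattern. By Lemmas 3(b) and 5(a), a quantifier-free element formula $\chi(\bar z,\bar w)$ says that $M[\bar z,\bar w]$ ends an alternating chain of length $i$ starting in $\mathcal A$.

If $\bar w$ is empty, then $M[\bar z]\preceq M$ always holds, and the pattern contributes the disjunct $\chi(\bar z)$.

Otherwise, a *test* is a triple $q=(\pi_q,\rho_q,\bar v_q)$. Here $\pi_q,\rho_q$ are products of equal arity at most $2(|\bar w|+1)^{2r}$, and $\bar v_q$ concatenates one listed tuple for each factor of $\pi_q$. Let $\eta_q(\bar w)$ be the equality formula saying that $\bar v_q$ belongs to $\rho_q$ in $M[\bar z,\bar w]$.

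By Lemma 5(a), $M[\bar z,\bar w]\preceq M$ iff $\bar w\in(\prod_R R^{n_R})^M$ and every test satisfies $\eta_q$ or $\bar v_q\in(\pi_q\setminus\rho_q)^M$. For a set $J$ of tests, put

$$s_J=\sigma\Big(\lambda\bar w\,(\bar u_q)_{q\in J}.\;\chi\wedge\bigwedge_{q\in J}\bar u_q\approx\bar v_q\wedge\bigwedge_{q\notin J}\eta_q,\;\;\prod_R R^{n_R}\times\prod_{q\in J}(\pi_q\setminus\rho_q)\Big).$$

The pattern witnesses $M\in G_i$ iff some $s_J$ is nonempty in $M$.

A Cartesian power of a term is nonempty iff the term is. So we can raise the terms $s_J$ of all patterns to a common arity and take their union. One set atom then tests them all. ∎

Any upper bound on $\ell$ can be used in this construction. For the standard theories, it takes time elementary in that bound and $N$.

**Example 1.** For the pair in the introduction, let $M_j$ interpret $S$ and $T$ as the odd and the even numbers in $[j]$. Since $M_j=M_{j+1}|[j]$, these states form alternating chains of every length. There is no $\mathcal F$-interpolant.

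**Example 2.** Arithmetic is not needed. Let $\mathrm{Ord}$ say that $L\sqsubseteq U\times U$ is a strict linear order on $U$ and that $P\sqsubseteq U$. By Lemma 2, the following are $\mathcal F$-formulas:

$$A_0=\mathrm{Ord}\wedge a\in P\wedge\forall x\in U.\,\neg L(a,x),\qquad B_0=\mathrm{Ord}\wedge b\in U\setminus P\wedge\forall x\in U.\,\neg L(b,x).$$

They are inconsistent. The initial segments of a long order, with $P$ the odd positions, form an alternating chain. Again there is no $\mathcal F$-interpolant.

## IV. Decidability of Interpolant Existence

Let $\Phi(c_1,\dots,c_K)$ be a quantifier-free element formula, where $K\ge2$ and each $c_l$ is a $d$-tuple of variables. A sequence in $\mathbb D^d$ is *homogeneous* for $\Phi$ if every subsequence of length $K$ satisfies $\Phi$. We call $\Phi$ *unbounded* if it has homogeneous sequences of every finite length.

### A. From Chains to Homogeneous Sequences

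We describe chains of length $2n$ by a set $\Gamma_n$ of quantifier-free formulas. Each *round* $i\in[n]$ has two *stages*, $(i,A)$ followed by $(i,B)$. It also has a tuple of variables $c_i$. This tuple holds copies of $\bar z$, of all local element variables, and of the variables $\bar y$ of both $\theta_A$ and $\theta_B$. Let $C_n$ be the set of variables of all rounds.

Take a copy of every set variable for each stage. Take a copy of the auxiliary relations of Lemma 5(b) for each pair of stages. We treat the atoms of these relations over $C_n$ as propositional *letters*. The set $\Gamma_n$ consists of:

1. for each stage $(i,A)$, the copy of $\theta_A$ with that stage's relations and the variables $c_i$, with $\bar x$ instantiated over $C_n$ in all ways, and likewise for $(i,B)$;
2. for each pair of stages, the earlier one first, all instances over $C_n$ of the formula of Lemma 5(b);
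3. equalities between the copies of $\bar z$ in any two rounds;
4. all congruence axioms $\bar u\approx\bar v\rightarrow(R(\bar u)\leftrightarrow R(\bar v))$ over $C_n$, for all these relations.

**Lemma 6.** *$\Gamma_n$ is satisfiable iff there is an alternating chain of length $2n$ starting in $\mathcal A$.*

*Proof.* Given a chain, extend its members to models of $A$ or $B$ and choose witnesses. This gives values to $C_n$. Restrict all these models to the set $X$ of those values. Group 1 holds by (1). Restriction preserves $\preceq$, so Lemma 5(b) supplies auxiliary relations for group 2. Groups 3 and 4 are clear.

Conversely, take a solution and let $X$ be the set of values of $C_n$. By group 4, the letters define relations over $X$. By Lemma 1, each stage is a model of $A$ or $B$, as required. By group 3 and Lemma 5(b), the states form a chain. ∎

Each member of $\Gamma_n$ mentions at most $K=m+4r+2$ rounds. For $n\ge K$, the set $\Gamma_n$ is therefore the union of the images of $\Gamma_K$ under the increasing maps $[K]\to[n]$.

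A *template* $\tau$ is a truth assignment to the letters and element atoms of $\Gamma_K$ with two properties. It satisfies $\Gamma_K$ propositionally, and it gives equal values to letters that differ by an order-preserving renaming of rounds. Let $\Phi_\tau(c_1,\dots,c_K)$ be the conjunction of the element literals that $\tau$ makes true.

Let $\mathrm{Ram}(n)$ be the Ramsey number that guarantees a monochromatic set of size $n$ when $K$-element sets are colored by truth assignments to the atoms of $\Gamma_K$.

**Lemma 7.** *Let $n\ge2K$. If some $\Phi_\tau$ has a homogeneous sequence of length $n$, then $\Gamma_n$ is satisfiable. If $\Gamma_{\mathrm{Ram}(n)}$ is satisfiable, then some $\Phi_\tau$ has a homogeneous sequence of length $n$.*

*Proof.* For the first claim, interpret $c_1,\dots,c_n$ by the sequence. Give each letter of $\Gamma_n$ the value that $\tau$ gives to its order-preserving renamings in $\Gamma_K$. Then every image of $\Gamma_K$ is evaluated as under $\tau$.

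For the second claim, take a solution. Color each set of $K$ rounds by the assignment it induces on the atoms of $\Gamma_K$. Choose a monochromatic set $H$ of size $n$, with color $\tau$. The tuples $c_i$ with $i\in H$ are homogeneous for $\Phi_\tau$, and $\tau$ satisfies $\Gamma_K$.

Suppose two letters differ by an order-preserving renaming. Since $|H|\ge2K$, there are two increasing maps $[K]\to H$ that send them to the same letter. So $\tau$ gives them the same value, and $\tau$ is a template. ∎

There are finitely many templates, so Theorem 1 and Lemmas 6 and 7 give the following.

**Proposition 1.** *Under Condition Q, $A$ and $B$ have no $\mathcal F$-interpolant iff $\Phi_\tau$ is unbounded for some template $\tau$.*

### B. Linear Arithmetic

A *row* is a linear form $f=a_1\cdot c_1+\dots+a_K\cdot c_K$ with $a_l\in\mathbb Z^d$. Put $f^0=a_1+\dots+a_K$. A *cone system* is a conjunction over $\mathbb R$ of constraints $f\ge0$ and *strict* constraints $f>0$.

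For $p\in\mathbb R^d$ we define three signs:

- $\mathrm{sg}_0(f,p)$ is the sign of $f^0\cdot p$;
- $\mathrm{sg}_{1}(f,p)$ is the sign of the last nonzero number among $a_1\cdot p,\dots,a_K\cdot p$;
- $\mathrm{sg}_{-1}(f,p)$ is the sign of the first nonzero one.

The last two are $0$ if all these numbers vanish. For large $\lambda$, the row $f$ has sign $\mathrm{sg}_\mu(f,p)$ on every subsequence of length $K$ of $(\lambda^{\mu i}p)_i$.

**Lemma 8.** *There is an increasing elementary function $E_0$ with the following property. If a cone system $\Phi$ has a strict constraint and a homogeneous sequence of length $E_0(|\Phi|)$, then there are $p$ and $\mu\in\{-1,0,1\}$ such that $\mathrm{sg}_\mu(f,p)$ is nonnegative for all rows of $\Phi$ and positive for some row.*

*Proof.* Let $V$ be the set of all coefficient vectors $a_l$ of the rows. Define the seminorm $\|x\|=\max_{a\in V}|a\cdot x|$. There is an integer $\Lambda\ge K$, at most exponential in a polynomial of $|\Phi|$, with the following rounding property.

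> (R) Let $x\in\mathbb R^d$ and $\delta>0$. Take any family of vectors $b$ from $V$ and the $f^0$, each with $|b\cdot x|\le\delta$ or $|b\cdot x|>\Lambda\delta$. Then there is $p$ such that $b\cdot p=0$ in the first case, and $b\cdot p$ has the sign of $b\cdot x$ in the second.

Indeed, by Cramer's rule the equations $b\cdot y=b\cdot x$ for the vectors of the first kind have a solution $y$ whose entries are at most $2^{\mathrm{poly}(|\Phi|)}\delta$ in absolute value. Take $p=x-y$.

*Choosing a subsequence.* By Ramsey's theorem for triples, pass to a subsequence on which the truth values of

$$\|c_j-c_i\|=0\qquad\text{and}\qquad\|c_j-c_i\|\le\|c_k-c_j\|$$

do not depend on $i<j<k$. If the first is true, take $\mu=0$ and let $p$ be any member of the subsequence. The strict row is then positive.

Otherwise we may assume that the second is true. If it is not, reverse the sequence and the argument order of the rows, which exchanges $\mu=1$ and $\mu=-1$.

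Apply Ramsey's theorem again to obtain $c_0,\dots,c_n$, with $n=(2\Lambda+1)^{|V|}+2K+2$, on which the following do not depend on the indices $i<j<k$:

- (a) whether $\|c_k-c_i\|>\Lambda\|c_j-c_i\|$;
- (b) for each row, whether $|f^0\cdot c_i|\le\|c_j-c_i\|$;
- (c) for each $a\in V$, the sign of $a\cdot(c_k-c_i)$, and whether $|a\cdot(c_k-c_i)|\le\|c_j-c_i\|$.

An elementary initial length suffices for both steps. This defines $E_0$.

Put $e_j=c_j-c_0$ and $\delta=\|e_1\|>0$. Suppose (a) is false. Then $\|e_k\|\le\Lambda\delta$ for all $k\ge2$, while $\|e_k-e_j\|\ge\|c_j-c_1\|\ge\delta$ for $2\le j<k$. So the $n-1$ vectors $(\lfloor a\cdot e_k/\delta\rfloor)_{a\in V}$ are distinct. They take at most $(2\Lambda+1)^{|V|}$ values, a contradiction.

Hence $\|e_{j+1}\|>\Lambda\|e_j\|$ for $1\le j<n$. We also have, for every row and all increasing indices,

$$0\le f(c_{i_1},\dots,c_{i_K})=f^0\cdot c_0+\sum_l a_l\cdot e_{i_l}.\tag{2}$$

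*Case 1: (b) is false for some row.* For each such row, $|f^0\cdot c_0|>\|e_{K+1}\|>\Lambda\|e_K\|$. Taking $i_l=l$ in (2) gives $f^0\cdot c_0>\Lambda\delta$. For every other row, $|f^0\cdot c_0|\le\delta$. Apply (R) to $x=c_0$ and the vectors $f^0$, and take $\mu=0$.

*Case 2: $|f^0\cdot c_0|\le\delta$ for all rows.* Call $a\in V$ *small* if the inequality in (c) holds, and *large* otherwise. For $k\ge2$, a small $a$ has $|a\cdot e_k|\le\delta$, and a large $a$ has $|a\cdot e_k|>\|e_{k-1}\|$.

Consider a row with a large coefficient, and let $a_l$ be its last one. Use the indices $3,5,\dots,2K+1$ in (2), and put $k=2l+1$. Then $|a_l\cdot e_k|>\Lambda\|e_{k-2}\|$. Each of the other $K$ terms has absolute value at most $\|e_{k-2}\|$. So $a_l\cdot e_k>0$, and by (c) also $a_l\cdot e_3>0$.

Every large $a$ has $|a\cdot e_3|>\Lambda\delta$. Some $a$ is large, because $\|e_3\|>\delta$. Apply (R) to $x=e_3$ and the vectors in $V$, and take $\mu=1$. ∎

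**Proposition 2.** *For conjunctions $\Phi$ of linear inequalities over $\mathbb R$, or of linear inequalities and divisibility literals over $\mathbb Z$, unboundedness is in NP. There is an increasing elementary function $E$ such that $\Phi$ is unbounded if it has a homogeneous sequence of length $E(|\Phi|)$.*

*Proof.* In each case we give an NP certificate that implies unboundedness, and we extract one from any sequence of a suitable elementary length.

*Cone systems.* A certificate is a list $(p_1,\mu_1),\dots,(p_T,\mu_T)$, with $T$ at most the number of rows. For each row $f$, the first nonzero sign $\mathrm{sg}_{\mu_t}(f,p_t)$ must be positive, and it must exist if $f$ is strict. Only the signs of finitely many linear forms at $p_t$ matter, so the $p_t$ can be taken to be integer vectors of polynomial size.

Given a certificate and a length $n$, the sequence $c_i=\sum_t\epsilon^t\lambda^{\mu_t i}p_t$ is homogeneous for large $\lambda$ and then sufficiently small $\epsilon>0$. It can be taken rational.

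Given a sequence of length $E_0(|\Phi|)$, apply Lemma 8 and discard the rows with positive sign. Repeat while a strict row remains. This produces a certificate.

*Reals.* Add a coordinate $h$. Replace each constant term $b$ by $b\,h(c_1)$, and require $h(c_1)>0$ and $h(c_l)=h(c_1)$ for all $l$. For lengths at least $K$, dividing by $h$ turns homogeneous sequences of this cone system into homogeneous sequences of $\Phi$. Setting $h=1$ does the converse.

*Integers.* Write the inequalities as $f+b\ge0$, and let $Q$ be the product of the moduli. A certificate consists of:

- a set $S$ of the inequalities;
- a vector $c\in\mathbb Z^d$ such that $(c,\dots,c)$ satisfies $S$ and the divisibility literals;
- a certificate for the cone system with $f\ge0$ for inequalities in $S$ and $f>0$ for the others.

The vector $c$ can be taken of polynomial size [20].

Given a certificate, take a rational homogeneous sequence $(e_i)$ of the cone system, of any desired length. Scale it so that its entries are multiples of $Q$ and the strict rows are sufficiently large. Then $(c+e_i)$ is homogeneous for $\Phi$.

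For the converse, let $n\ge K$ be the length required above for all these cone systems. For each $S$, consider the following linear program over real sequences of length $n$. Maximize $t$ subject to $f+b\ge0$ for inequalities in $S$ and $f+b\ge t$ for the others, on all subsequences of length $K$. Let $g$ be a positive integer above all finite optima of these programs. It can be chosen elementary in $|\Phi|$.

From a homogeneous sequence of sufficient elementary length, extract a subsequence of length $(n+1)(g+1)$ with two properties. All its members are congruent modulo $Q$, and for each coefficient vector $a$, the values $a\cdot c_i$ are constant or strictly monotone.

Let $S$ consist of the inequalities all of whose coefficient vectors give constant values. Any member of the subsequence serves as $c$.

Now keep only the positions $g+1,2(g+1),\dots,n(g+1)$. Consider an inequality outside $S$, evaluated on kept positions. One of its indices can be moved by $g$ positions so that the order of indices is preserved and $f+b$ drops by at least $g$. The result is still nonnegative, so $f+b\ge g$ on the kept positions.

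Hence the linear program for $S$ is unbounded. A ray along which $t$ increases is a homogeneous sequence of length $n$ for the cone system. This supplies the last part of the certificate. ∎

### C. Complexity

**Theorem 2.** *For each standard element theory, deciding whether two $\mathcal F$-formulas, written as trees, have an $\mathcal F$-interpolant is coNEXPTIME-complete. Hardness holds even for inconsistent pairs. If an $\mathcal F$-interpolant exists, one of size at most $\mathrm{tow}(N^{O(1)})$ can be computed.*

*Proof.* With pure equality, the satisfiability of $\Gamma_n$ does not depend on the infinite domain, so we may read $\Gamma_n$ over $\mathbb R$. In all cases, write equations as pairs of inequalities. Then Proposition 2 applies to every $\Phi_\tau$.

The number $K$ is polynomial in $N$, and $\Gamma_K$ has size $2^{N^{O(1)}}$. By Proposition 1, the absence of an interpolant is witnessed by a template $\tau$ together with a certificate for $\Phi_\tau$. Both can be guessed and checked in exponential time.

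Satisfiability of $\exists^*\forall^*$ sentences without function symbols is NEXPTIME-hard [21]. By Lemma 2 and the finite model property, such a sentence translates in polynomial time into an equisatisfiable $\mathcal F$-formula $C$. Choose its variables disjoint from those of Example 2. The pair $(A_0\wedge C,B_0)$ is inconsistent, and it has an $\mathcal F$-interpolant iff $C$ is unsatisfiable.

Finally, suppose an interpolant exists. By Propositions 1 and 2, there is an $n\ge2K$, elementary in $N$, such that no $\Phi_\tau$ has a homogeneous sequence of length $n$. By Lemmas 6 and 7, alternating chains have length at most $2\,\mathrm{Ram}(n)$.

The Ramsey number for $K$-element sets is bounded by a tower of height $O(K)$ over a polynomial in $n$ and the number of colors [22]. So chains have length at most $\mathrm{tow}(N^{O(1)})$. The construction of Theorem 1 adds a constant to the height. ∎

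### D. Undecidability with Other Element Theories

The decision procedure of [1] works for any element theory whose quantifier-free formulas are decidable. Interpolant existence needs more.

**Theorem 3.** *Under Condition Q, the existence of $\mathcal F$-interpolants is Turing equivalent to the unboundedness of quantifier-free element formulas. Both problems are undecidable for some decidable element theory that satisfies Condition Q.*

*Proof.* Proposition 1 gives one reduction. For the other, let $\Phi$ be given, with tuples of length $d$. Extend $\mathrm{Ord}$ with a relation $W\sqsubseteq U^{1+d}$, and call the first entry of a tuple of $W$ its *tag*. Require that distinct tuples have distinct tags, and that the remaining entries of any $K$ tuples with $L$-increasing tags satisfy $\Phi$.

Let $A$ add that there is a greatest tag and it is in $P$. Let $B$ add that there is a greatest tag and it is not in $P$. Both are $\mathcal F$-formulas by Lemma 2.

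Here $\preceq$ is the induced substructure relation, so $W$ grows at each step of an alternating chain. A chain of length $n$ therefore yields a homogeneous sequence of length $n$.

Conversely, attach fresh increasing tags to a homogeneous sequence. Let $U$ consist of all tags and entries, extend the order of the tags to $U$, and let $P$ contain the odd-numbered tags. Restricting to the elements of the first $j$ tuples, for $j=1,2,\dots$, gives an alternating chain. By Theorem 1, an interpolant exists iff $\Phi$ is not unbounded.

For the second claim we use a device similar to one in [23]. Take pairwise disjoint unary predicates $H_e$, for $e\in\mathbb N$, with infinitely many elements outside all of them. Let $|H_e|$ be the running time of Turing machine $e$ on empty input, which may be infinite.

To eliminate an existential quantifier from a conjunction of literals, one only needs to know whether $|H_e|>j$ for given $e$ and $j$. This is decided by simulation. So the theory is decidable and satisfies Condition Q. But $H_e(c_1)\wedge H_e(c_2)\wedge c_1\not\approx c_2$ is unbounded iff machine $e$ does not halt. ∎

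## V. Bounded Set Quantifiers and the Size of Interpolants

We now compare $\mathcal F$ with the language that allows nested $\mathsf{set.some}$ and $\mathsf{set.all}$, with membership atoms in their bodies.

**Theorem 4.** *Under Condition Q, any two inconsistent $\mathcal F$-formulas have an interpolant built from element literals and membership literals with $\wedge$, $\vee$, $\mathsf{set.some}$ and $\mathsf{set.all}$, in which no $\mathsf{set.some}$ occurs under a $\mathsf{set.all}$. For the standard theories it is computable in elementary time.*

*Proof.* Consider the following property of a state $M$:

> There is $Y\subseteq\mathrm{adom}(M)$ with $|Y|\le m$ such that $M|(Y\cup Z)\in\mathcal A$ for all $Z\subseteq\mathrm{adom}(M)$ with $|Z|\le m$.

It holds on $\mathcal A$, with $Y$ a support. If it held for some $M\in\mathcal B$, then taking $Z$ to be a support for $\mathcal B$ would put $M|(Y\cup Z)$ in $\mathcal A\cap\mathcal B$.

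To write the property as a formula, name the members of $Y$ and $Z$ by at most $m$ variables each. Distinguish cases according to which tuples of these variables lie in which shared relations. In each case, Lemma 3(b) expresses $M|(Y\cup Z)\in\mathcal A$. A quantifier over the active domain is a finite disjunction or conjunction of set-bounded quantifiers, one for each column of each shared relation. ∎

Removing this alternation can be very expensive even when it is possible.

**Theorem 5.** *Under Condition Q, there are $\mathcal F$-formulas $A_k$ of size polynomial in $k\ge1$, using only equality on elements, such that $(A_k,B_0)$ has an $\mathcal F$-interpolant, but every one has at least $\mathrm{tow}(k)$ distinct set atoms. A single fixed formula with nested set-bounded quantifiers is an interpolant for all these pairs.*

*Proof.* Call a coloring $\gamma$ of the increasing $j$-tuples of a linear order *good* if

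$$\gamma(x_1,\dots,x_j)\ne\gamma(x_2,\dots,x_{j+1})\quad\text{whenever }x_1<\dots<x_{j+1}.$$

Let $A_k$ say that $A_0$ holds and that two local $k$-ary relations over $U$ encode a good coloring of the increasing $k$-tuples of $(U,L)$ with four colors. By Lemma 2, it has polynomial size. For every $k$, one interpolant is

$$\mathsf{set.some}(\lambda y.\,\mathsf{set.all}(\lambda x.\,\langle y,x\rangle\notin L,\;U),\;P).$$

By Ramsey's theorem, $A_k$ bounds $|U|$. The set $U$ grows at each step of an alternating chain. So chains have bounded length, and an $\mathcal F$-interpolant exists by Theorem 1.

For the lower bound, suppose $\gamma$ is a good coloring of $j$-tuples whose colors are $\lfloor q/2\rfloor$-element subsets of $[q]$. Color $(x_1,\dots,x_{j+1})$ by any element of the nonempty set

$$\gamma(x_1,\dots,x_j)\setminus\gamma(x_2,\dots,x_{j+1}).$$

The color of $(x_2,\dots,x_{j+2})$ then lies in $\gamma(x_2,\dots,x_{j+1})$, so it is different. This is a good coloring of $(j+1)$-tuples with $q$ colors.

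Put $q_1=4$ and $q_{j+1}=\binom{q_j}{\lfloor q_j/2\rfloor}$. Start from an injective coloring of the points of an order of size $q_k$, and apply this step $k-1$ times. The result is a good coloring of $k$-tuples with four colors. The initial segments of this order, with $P$ the odd positions, form an alternating chain of length $q_k$.

By Theorem 1, at least $q_k-1$ set atoms are needed. It remains to check that $q_k>\mathrm{tow}(k)$. The first four values are $4,6,20,184756$, and $q_4\ge2\,\mathrm{tow}(4)+2$. For $t\ge1$, the bound $q_j\ge2t+2$ implies $q_{j+1}\ge\binom{2t+2}{t+1}\ge2\cdot2^t+2$. The claim follows by induction. ∎

These results transfer to first-order logic. A *Bernays–Schönfinkel–Ramsey sentence* is an $\exists^*\forall^*$ sentence with equality, constants and relation symbols of positive arity. A sentence is *alternation-free* if it is a Boolean combination of universal sentences.

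**Corollary 1.** *Deciding whether two Bernays–Schönfinkel–Ramsey sentences have an alternation-free interpolant is coNEXPTIME-complete. If there is one, there is one of size at most $\mathrm{tow}(N^{O(1)})$, and no elementary bound suffices.*

*Proof.* For an alternation-free $I$, the sentences $A\wedge\neg I$ and $I\wedge B$ are equivalent to $\exists^*\forall^*$ sentences. So it suffices to consider finite structures.

Represent the domain by a fresh shared nonempty set $U$ that contains all constants and active domains. Treat constants and existential variables as element variables with values in $U$. Lemma 2 translates $A$, $B$ and any alternation-free interpolant into $\mathcal F$ over pure equality. The proof of Lemma 1 translates each set atom back into a universal or existential sentence. So Theorem 2 gives both upper bounds.

A sentence $C$ is unsatisfiable iff $(C,\top)$ has an interpolant, which gives hardness [21]. The pairs of Theorem 5, read with $U$ as the domain, give the lower bound on size. ∎

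## VI. Conclusion and Future Work

The restriction that makes filter constraints decidable is not preserved by interpolation. For equality and linear arithmetic, we showed how to decide whether it can be preserved for a given pair, in the same complexity class as unsatisfiability. Writing the interpolant down may take non-elementary space, even when a fixed formula with one quantifier alternation would do.

We have not implemented the procedure. We also do not treat uninterpreted functions in filter predicates, where Condition Q fails, or interpolants that use singletons or projections. For any other element theory satisfying Condition Q, Theorem 3 reduces the question to one about homogeneous sequences.

## Appendix

### A. Proof of Lemma 1

For each set term $s$, define a quantifier-free formula $\mathrm{in}_s(\bar x)$ expressing membership in $s$. For a variable $R$ it is $R(\bar x)$. Union, intersection and difference become the corresponding connectives. For the remaining operators, put

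$$\mathrm{in}_{s\times t}(\bar x_1\bar x_2)=\mathrm{in}_s(\bar x_1)\wedge\mathrm{in}_t(\bar x_2),\qquad \mathrm{in}_{\sigma(\lambda\bar x.\psi,s)}(\bar x)=\psi\wedge\mathrm{in}_s(\bar x).$$

Every set term denotes a set of tuples over the active domain. So for $X\supseteq\mathrm{adom}(\mathcal I)$,

$$s\approx t\iff\forall\bar x\in X.\,(\mathrm{in}_s\leftrightarrow\mathrm{in}_t),\qquad \bar e\in s\iff\exists\bar x\in X.\,(\bar x\approx\bar e\wedge\mathrm{in}_s).$$

Substitute these formulas into $A$, rename bound variables apart, and push negations inward. No quantifier block lies within another, and $X$ is nonempty. So we can pull out the existential blocks first and then the universal ones. Add a dummy existential variable if there is none. Every term has arity at most $|A|^2$, so the result has polynomial size. ∎

### B. Proof of Lemma 2

Let $R_1(\bar v_1),\dots,R_p(\bar v_p)$ be the relational atoms of $\theta$. Take fresh tuples $\bar u_j$ of the same lengths as the $\bar v_j$. Let $n$ be the length of $\bar x\bar u_1\cdots\bar u_p$, and put

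$$W=\sigma\Big(\lambda\bar x\bar u_1\cdots\bar u_p.\;\bigwedge_j\bar u_j\approx\bar v_j,\;\;U^n\Big).$$

Under the hypotheses, $W$ contains exactly one tuple for each assignment of $\bar x$ in $U$.

Translate an element atom to the filter of $W$ by that atom. Translate $R_j(\bar v_j)$ to $W\sqcap(U^a\times R_j\times U^b)$, where $a$ and $b$ count the positions before and after $\bar u_j$, and a power with exponent zero is omitted. Translate $\wedge$ to $\sqcap$, $\vee$ to $\sqcup$, and negation to difference from $W$.

The resulting term $s$ contains the tuples of $W$ whose assignment satisfies $\theta$. The required atom is $s\approx W$. ∎
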